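# Full Justified Representation: Below the Droop Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an approval election with $n$ voters and $k$ seats, and a group whose members each approve at least $\ell$ candidates from a common set of size $t$. Full Justified Representation (FJR) promises $\ell$ representatives to some member of the group if the group holds $t$ quotas. Casey and Elkind showed that the Hare quota $\frac nk$ can be replaced here by the Droop quota $\frac n{k+1}$. For $t=\ell$ the Droop quota cannot be lowered. We show that it can be lowered whenever $t>\ell$. We give a polynomial-time rule that satisfies Droop-EJR+ and, for all $\ell$ and $t$ simultaneously, FJR at the quota
$$\frac{n}{k+1+\frac{(t-\ell)^2}{6t\ell}}.$$
For bounded $t$ and sufficiently large $k$, a second rule brings the denominator arbitrarily close to $k+t/\ell$. If $\ell$ divides $t$, then for infinitely many $k$ no always-satisfiable strengthening of Droop-FJR can use a larger denominator. We also show that the new guarantees are incompatible with Droop core+.

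## 1 Introduction

Proportionality axioms for multiwinner approval voting specify which groups deserve representation, and how many voters a group needs for each seat it claims. The second quantity is the *quota*. Justified Representation [2] and its strengthenings, including EJR+ [6] and FJR [13], were formulated with the Hare quota $\frac nk$. Casey and Elkind [8] proved that these axioms remain satisfiable when a group needs only to exceed $\frac n{k+1}$ voters per seat. Becker, Greger and Peters [5] have since proved the same for the core.

The Droop quota looks like the end of this line of work, because at any smaller quota $k+1$ disjoint groups could each claim a seat. However, this obstruction involves only groups that agree on all the candidates they ask for. FJR also protects groups that propose $t$ candidates, of which each member approves only $\ell<t$.

Party-list elections suggest that such groups can be treated better. Suppose that $a$ parties each narrowly miss their $\ell$-th seat under the D'Hondt method. Each of them then has almost a full seat's worth of unused votes, so a seat costs at most about $\frac n{k+a}$ votes. Together these parties form a group with $t=a\ell$. We ask whether a quota of roughly $\frac{n}{k+t/\ell}$ can be guaranteed for arbitrary approval ballots.

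### 1.1 Our Contribution

We write $g$-FJR for FJR at the quota $\frac n{k+g(\ell,t)}$, so that Droop-FJR is the case $g\equiv1$. Table 1 summarizes our results.

| Result | $g(\ell,t)$ | Scope |
|---|---|---|
| Prior work [8, 5] | $1$ | all $\ell,t,k$; polynomial time by [5] |
| Theorem 1 | $1+\frac{(t-\ell)^2}{6t\ell}$, and $t$ if $\ell=1$ | all $\ell,t,k$; polynomial time |
| Theorem 2 | $1+(1-\zeta)\frac{t-\ell}{\ell}$ | $t\le\tau$ and $k\ge k_0(\tau,\zeta)$; polynomial time for fixed $\tau,\zeta$ |
| Proposition 1 | cannot exceed $t/\ell$ | $g\ge1$, $t\le k$, and $\ell$ divides $t$ and $k+t/\ell$ |

*Table 1. Achievable quotas. The rules of Theorems 1 and 2 also satisfy Droop-FJR and Droop-EJR+.*

Theorem 1 strengthens the Droop-FJR theorem of Casey and Elkind for every $t>\ell$, and it retains their Droop-EJR+ guarantee. Unlike the gain from Hare to Droop, its gain need not vanish as $k$ grows. For fixed $\ell\ge2$ and $t=k$, the required share of the electorate tends to $\frac{6\ell}{6\ell+1}$, whereas under both classical quotas it tends to $1$. Theorem 2 and Proposition 1 show that $t/\ell$ is the asymptotically optimal value of $g$ when $t$ is a fixed multiple of $\ell$.

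We do not claim that our rules are core-stable. In fact, Proposition 2 gives elections in which every Droop core+ committee violates our guarantees, so no rule satisfying Droop core+ can provide them.

Section 3 develops the procedure behind both rules, and Section 4 proves the two theorems. The negative results are in Appendix A.

### 1.2 Related Work

Peters, Pierczyński and Skowron [13] introduced FJR and satisfied it with the Greedy Cohesive Rule, which Casey and Elkind [8] adapted to the Droop quota. Polynomial-time rules for FJR are due to Frank and Peters [9], Ai [1] and Teh [15]. Becker, Greger and Peters [5] proved that Droop core+ is always satisfiable, and that a committee in the Droop core can be found in polynomial time. These results do not go below the Droop quota.

Janson [11] determines the thresholds of particular rules. Becker and Frank [4] study the smallest quota achievable in a given election. Our quotas instead depend on the group and hold in every election. The party-list calculation above is of a kind that is standard in apportionment [14].

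We borrow several ideas. The polynomial-time FJR rules process $\ell$ in decreasing order and let a voter divide her remaining budget among the representatives she lacks (see also [7]). Local search with a polynomially bounded potential goes back to work on Proportional Approval Voting (PAV) [3]. A potential defined by optimizing over capped payments, with separate arguments for adding and deleting a candidate, is central to [5]. Our main new ingredient is a *queue* of voters who lack exactly one representative. Their unspent money finances larger budgets, and each of them receives a bonus that depends on her position in the queue.

## 2 Preliminaries

An *election* consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, ballots $A_i\subseteq C$, and a committee size $k\in[m]$. We write $N_c=\{i:c\in A_i\}$ and $u_i(W)=|A_i\cap W|$. A *committee* is a set of $k$ candidates.

**Definition 1 ($g$-FJR).** A *complaint* against $W\subseteq C$ is a triple $(\ell,T,S)$ with $\ell\in[k]$, $T\subseteq C$ and $\varnothing\ne S\subseteq N$ such that $u_i(W)<\ell\le u_i(T)$ for all $i\in S$. We call $\ell$ its *level* and $|T|$ its *size*. Given a function $g\ge1$, the set $W$ provides *$g$-FJR* if every complaint against it satisfies
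$$|S|\le |T|\cdot\frac{n}{k+g(\ell,|T|)}.$$

A complaint against $W$ is also a complaint against each subset of $W$.

**Definition 2 (Droop-EJR+ [6, 8]).** A set $W$ provides *Droop-EJR+* if, for all $c\notin W$ and $\ell\in[k]$, at most $\frac{\ell n}{k+1}$ voters $i\in N_c$ have $u_i(W)<\ell$.

We use two prices just above the Droop quota:
$$q^-=\frac{n+\eta}{k+1},\qquad q=\frac{n+2\eta}{k+1},\qquad\text{where }\eta=\frac1{13m^3}.$$
As in [8, Lemma 1], integrality removes the resulting error.

**Lemma 1.** *Let $s\in\mathbb N$ and $t\in[m]$, and let $g\ge1$ be rational with denominator at most $6m^2$. If $s(k+g)\le t(k+1)q$, then $s\le\frac{tn}{k+g}$.*

*Proof.* The number $s(k+g)-tn$ has denominator at most $6m^2$ and is at most $2\eta m<\frac1{6m^2}$. Hence it is not positive. ∎

## 3 Local Search with a Queue

Our rules run phases $\ell=k,k-1,\dots,1$. Phase $\ell$ deals with complaints of level $\ell$, and never removes a candidate selected in an earlier phase.

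### 3.1 Payments

A *payment scheme* for $W$ consists of numbers $p_{iw}\ge0$ for $i\in N$ and $w\in W$, such that $p_{iw}=0$ if $w\notin A_i$ and each *load* $p(w)=\sum_ip_{iw}$ is at most $q$. Let $P_i(p)=\sum_wp_{iw}$ and $M_i(p)=\max_wp_{iw}$, where the empty maximum is $0$.

**Definition 3.** A set $W$ with a payment scheme $p$ is *$\ell$-ready* if

- **(R1)** $P_i(p)+(\ell-u_i(W))M_i(p)\le1$ whenever $u_i(W)<\ell$, and
- **(R2)** $q^-|W|+\sum_{i:\,u_i(W)<\ell}(1-P_i(p))\le n$.

The empty set is $k$-ready. Each phase $\ell\ge2$ will turn an $\ell$-ready pair into an $(\ell-1)$-ready pair. Phase 1 is the greedy procedure of [2]: while seats remain, add a candidate with the most supporters of utility $0$.

**Lemma 2.** *If $(W,p)$ is $1$-ready, then $|W|\le k$, and every complaint $(1,T,S)$ against the output of phase 1 satisfies $|S|\le\frac{|T|n}{k+|T|}$.*

*Proof.* By (R2), $|W|\le n/q^-<k+1$. Let $k'=k-|W|$. Voters of utility $0$ pay nothing, so by (R2) there are at most $\frac{(k'+1)n}{k+1}$ of them.

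Write $s=|S|$ and $t=|T|$. Some candidate in $T$ has at least $s/t$ supporters in $S$ and is never selected. Thus each of the $k'$ steps covers at least $s/t$ new voters outside $S$, and $k's/t+s\le\frac{(k'+1)n}{k+1}$. Therefore
$$\frac st\le\frac n{k+1}\cdot\frac{k'+1}{k'+t}\le\frac n{k+t}.\qquad∎$$

Taking $|T|=1$ also gives the Droop-EJR+ condition for $\ell=1$.

### 3.2 The Search

Fix $\ell\ge2$ and an $\ell$-ready pair $(W^0,p^0)$, and let $V=\{i:u_i(W^0)<\ell\}$. The search has two parameters: a number $\varepsilon$ with $0<\varepsilon\le\frac1{3\ell-2}$, and a non-decreasing function $\beta:[0,\infty)\to[0,\varepsilon]$. All parameter values that we use are efficiently computable rationals.

A *configuration* consists of a set $W\supseteq W^0$ and an ordering $Q$ of the voters with $u_i(W)=\ell-1$, called the *queue*. Members of $W\setminus W^0$ are *new winners*. Put $d_i=\ell-u_i(W)$. Each voter with $d_i\ge1$ has a *bonus*
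$$\delta_i=\begin{cases}\beta(j)&\text{if $i$ is the $j$-th voter in $Q$},\\ \varepsilon&\text{if }d_i\ge2.\end{cases}$$
We also put $\beta^*=\beta(|Q|+\ell q)$.

With each configuration we associate a linear program. Its variables are *offers* $r_i\ge0$ for the voters with $d_i\ge1$, and a payment scheme $p$ for $W$. The scheme must agree with $p^0$ on $W^0$, and only voters with $d_i\ge1$ may pay for new winners. The program minimizes $\sum_{i:\,d_i\ge1}d_ir_i$ subject to
$$p_{iw}\le r_i\ \text{ for all new }w,\qquad P_i(p)+d_ir_i\ge1+\delta_i\tag{1}$$
for every $i$ with $d_i\ge1$. It is feasible, since offers may be arbitrarily large.

Suppose that $i\in V$ has $d_i\ge0$, that $r\ge0$ bounds her payments for new winners, and that $P_i(p)+d_ir\ge1$. Then $P_i(p^0)+(\ell-u_i(W^0))r\ge1$, so (R1) gives $r\ge M_i(p^0)$. It follows that
$$r\ge M_i(p)\qquad\text{and}\qquad r\ge1/\ell.\tag{2}$$
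In particular, (2) holds for every feasible offer.

An optimal solution $(p,r)$ has two further properties for each $i$ with $d_i\ge1$:

- We have $P_i(p)+d_ir_i=1+\delta_i$. Otherwise we could scale down $r_i$ and $i$'s payments for new winners.
- We have $p_{iw}=r_i$ for every new $w\in A_i$ with $p(w)<q$. Otherwise raising $p_{iw}$ slightly would give an optimal solution without the first property.

**Topping up.** From an optimal solution we obtain a scheme $x\ge p$ by processing the voters $i\in V$ with $d_i\ge0$ one at a time. Voter $i$ raises, at equal speed, her payments for those approved new winners whose load is still below $q$. These payments are equal at the start of her turn. She stops when no such winner is left, or when she reaches her *limit*:
$$P_i(x)+d_iM_i(x)=1+2\varepsilon\quad\text{if }d_i\ge1,\qquad P_i(x)=1+\beta^*\quad\text{if }d_i=0.$$
No voter exceeds her limit initially. The resulting scheme has the following properties.

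- **(T1)** If $d_i\ge1$, then $h_i=\max\{r_i,M_i(x)\}$ satisfies $P_i(x)+d_ih_i\le1+2\varepsilon$. If $i\in V$ and $d_i\le0$, then $P_i(x)\le1+\beta^*$.
- **(T2)** Let $w$ be new with $x(w)<q$. Then each $i\in N_w$ with $d_i\ge0$ has reached her limit, and $x_{iw}$ is her largest payment for a new winner. If $d_i\ge1$, then also $x_{iw}=M_i(x)\ge r_i=p_{iw}$.

**Definition 4 (Queue Search).** Start with $W=W^0$ and an arbitrary order of the queue. In each round, compute $(p,r)$ and $x$, and perform the first applicable step:

1. If a new winner $w$ has $x(w)<q^-$, delete $w$.
2. If a candidate $c\notin W$ has $\sum_{i\in N_c:\,d_i\ge1}r_i\ge q$, add $c$.
3. Stop.

After a change to $W$, voters who no longer have utility $\ell-1$ leave the queue. Voters who have just acquired this utility join it at the back.

A voter who stays in the queue never moves backwards, so her bonus never increases. This lets $\beta^*$ rise and fall with the length of the queue without causing the search to cycle.

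**Lemma 3.** *Queue Search stops in polynomial time.*

*Proof.* Let $\Phi$ be $q|W\setminus W^0|$ plus the optimal value of the linear program. For each step we construct a feasible solution for the next configuration. Voters who do not approve the added or deleted candidate keep their values from $(p,r)$, which remain feasible because their bonuses do not increase.

*Adding $c$.* Choose $\theta\le1$ with $\theta\sum_{i\in N_c:\,d_i\ge1}r_i=q$. A supporter with $d_i=1$ leaves the program, which lowers the objective by $r_i\ge\theta r_i$. A supporter with $d_i\ge2$ pays $\theta r_i$ for $c$ and changes her offer to $\frac{d_i-\theta}{d_i-1}r_i\ge r_i$. She still satisfies (1) with bonus $\varepsilon$, and her term in the objective falls by $\theta r_i$. The load of $c$ is at most $q$ and the objective falls by at least $q$. Hence $\Phi$ does not increase.

*Deleting $w$.* Consider $i\in N_w$, with $d_i$ measured before the deletion. If $d_i<0$, she stays outside the program. In the other cases we use (T2).

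- If $d_i\ge2$, she drops her payment for $w$ and keeps her other values from $(p,r)$. Then (1) still holds, and her term rises by $r_i\le x_{iw}$.
- If $d_i=1$, we have
$$\sum_{v\ne w}p_{iv}+2r_i=1+\delta_i\ge1,\qquad\sum_{v\ne w}x_{iv}+2x_{iw}=1+2\varepsilon.$$
She pays $(p_{iv}+x_{iv})/2$ for each $v\ne w$ and offers $(r_i+x_{iw})/2$. Averaging shows that (1) holds with her new bonus $\varepsilon$. Her term rises from $r_i$ to $r_i+x_{iw}$.
- If $d_i=0$, she pays $x_{iv}$ for each $v\ne w$ and offers $x_{iw}$. This satisfies (1) with bonus $\beta^*$ and adds $x_{iw}$ to the objective. By (2), $x_{iw}\ge1/\ell$, so there are at most $\ell q$ such voters. They join the queue at positions at most $|Q|+\ell q$, so their bonuses are indeed at most $\beta^*$.

All payments in this solution are bounded by $x$, so all loads are at most $q$. The objective rises by at most $x(w)<q^-$, and hence $\Phi$ falls by more than $q-q^-=\frac\eta{k+1}$.

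Initially $\Phi\le2n$, and always $\Phi\ge0$. Thus there are at most $2n(k+1)/\eta$ deletions, and at most $m$ more additions than deletions. Each round solves one linear program of polynomial size and one piecewise linear equation per voter. ∎

### 3.3 Guarantees of a Phase

Consider the configuration at which the search stops. For a voter with $d_i\ge1$, define personal prices by $\pi_{ic}=p_{ic}$ for $c\in A_i\cap W$, $\pi_{ic}=r_i$ for $c\in A_i\setminus W$, and $\pi_{ic}=0$ for $c\notin A_i$.

**Lemma 4.** *When Queue Search stops, $\sum_{i:\,d_i\ge1}\pi_{ic}\le q$ for every $c\in C$, and each $c\notin W$ has fewer than $\ell q$ supporters with $d_i\ge1$. Every complaint $(\ell,T,S)$ against $W$ satisfies*
$$|S|+\sum_{i\in S}\delta_i\ \le\ \sum_{c\in T}\sum_{i\in S}\pi_{ic}\ \le\ q|T|.\tag{3}$$

*Proof.* The first two claims follow from the bound on loads, the stopping condition, and (2). Each $i\in S$ approves at least $\ell$ members of $T$. Since $r_i\ge M_i(p)$, any $\ell$ approved candidates cost her at least $P_i(p)+d_ir_i=1+\delta_i$. Summing over $S$ gives (3). ∎

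By Lemmas 1 and 4, every superset of $W$ meets the conditions of Droop-EJR+ and Droop-FJR at level $\ell$. The next lemma says when the bonuses are affordable.

**Lemma 5.** *Let $W\supseteq W^0$ be any set, and put $d_i=\ell-u_i(W)$. Let $x$ be a payment scheme for $W$ that extends $p^0$ and in which only voters in $V$ pay for new winners. Suppose that $P_i(x)+d_iM_i(x)\le1+2\varepsilon$ whenever $d_i\ge1$. Put $\sigma=\frac{1+2\varepsilon}\ell-2\varepsilon$. Then $\sigma\ge\varepsilon$, and $(W,x)$ is $(\ell-1)$-ready provided that*
$$\sigma\cdot|\{i:d_i=1\}|\ \ge\sum_{i\in V:\,d_i\le0}(P_i(x)-1)+\sum_{w\in W\setminus W^0}(q^--x(w)).\tag{4}$$

*Proof.* The inequality $\sigma\ge\varepsilon$ is equivalent to $\varepsilon\le\frac1{3\ell-2}$. If $d_i\ge1$, then $P_i(x)+d_iM_i(x)\le\ell M_i(x)$, and so
$$P_i(x)+(d_i-1)M_i(x)\le\Bigl(1-\frac1\ell\Bigr)(1+2\varepsilon)=1-\sigma.$$
For $d_i\ge2$ this gives (R1) at level $\ell-1$. For $d_i=1$ it gives $1-P_i(x)\ge\sigma$.

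Let $E$ be the last sum in (4). Then $q^-|W\setminus W^0|=E+\sum_{i\in V}(P_i(x)-P_i(p^0))$. Adding (R2) for $(W^0,p^0)$ yields
$$q^-|W|+\sum_{i\in V}(1-P_i(x))\le n+E.$$
By (4), the voters with $d_i\le1$ contribute at least $E$ to this sum. Removing them gives (R2) at level $\ell-1$. ∎

## 4 Full Justified Representation

### 4.1 Complaints of Arbitrary Size

Our first rule uses bonuses that grow linearly along the queue.

**Theorem 1.** *There is a polynomial-time rule that satisfies Droop-EJR+ and $g$-FJR, where*
$$g(1,t)=t,\qquad g(\ell,t)=1+\frac{(t-\ell)^2}{6t\ell}\quad\text{for }\ell\ge2.$$

*Proof.* Write $y_+=\max\{y,0\}$. In each phase $\ell\ge2$, run Queue Search with
$$\varepsilon=\frac1{3\ell-2},\qquad\beta(j)=\varepsilon\cdot\min\Bigl\{1,\frac{(j-\ell q)_+}{n}\Bigr\},$$
and pass $(W,x)$ to the next phase.

Here $\beta^*=\varepsilon|Q|/n$. By (T1) and the stopping condition, the right-hand side of (4) is at most $n\beta^*=\varepsilon|Q|\le\sigma|Q|$, so Lemma 5 applies. By Lemmas 1–4, the rule runs in polynomial time, returns $k$ candidates, satisfies Droop-EJR+, and meets the claimed bound at level 1.

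Now consider a complaint $(\ell,T,S)$ against the output, with $\ell\ge2$. Put $s=|S|$ and $t=|T|$. It is also a complaint at the end of phase $\ell$. Positions in the queue are distinct and $\beta\le\varepsilon$, so
$$\sum_{i\in S}\delta_i\ge\sum_{j=1}^s\beta(j)\ge\frac{\varepsilon}{2n}(s-\ell q)_+^2.$$
Put $K=k+1$ and $y=s/q$. Since $s\le n\le qK$, we have $y\le K$, and (3) gives
$$F(y):=y+\frac\varepsilon{2K}(y-\ell)_+^2\le t.$$

Let $\gamma=\frac{(t-\ell)^2}{6t\ell}$ and $y_0=\frac{tK}{K+\gamma}$, and suppose that $y>y_0$. Then $y_0<K$, so $t<K+\gamma$ and
$$t-y_0=\frac{(t-\ell)^2}{6\ell(K+\gamma)}\le\frac{t-\ell}{6\ell}.$$
Hence $y_0-\ell\ge(1-\frac1{6\ell})(t-\ell)$. As $\varepsilon(1-\frac1{6\ell})^2\ge\frac1{3\ell}$, we obtain
$$F(y_0)\ge y_0+\frac{(t-\ell)^2}{6\ell K}\ge t.$$
Since $F$ is strictly increasing, this contradicts $F(y)\le t$. Thus $y\le y_0$, that is, $s(k+1+\gamma)\le t(k+1)q$. Lemma 1 completes the proof. ∎

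### 4.2 Complaints of Bounded Size

The bound in Theorem 1 is weakened by the small bonuses at the front of the queue. Our second rule increases the bonuses in steps of rapidly growing length. The complaints that survive the search can then be removed by a bounded number of extra purchases.

**Theorem 2.** *For every $\tau\in\mathbb N$ and $\zeta\in(0,1)$ there are an integer $k_0$ and a polynomial-time rule that, on elections with $k\ge k_0$, satisfies Droop-EJR+ and $g$-FJR, where*
$$g(\ell,t)=1+(1-\zeta)\frac{t-\ell}\ell\quad\text{for }t\le\tau,\qquad g(\ell,t)=1\quad\text{for }t>\tau.$$

*Proof.* By decreasing $\zeta$, we may assume that $\zeta=1/z$ for an integer $z$. Phase 1 and the phases $\ell\ge\tau$ are as in Theorem 1, which suffices at those levels. Fix $\ell$ with $2\le\ell<\tau$.

*Parameters.* For integers $t$ with $\ell\le t\le\tau$, let $\lambda_t=\frac{t-\ell}{\ell(k+1)}$. Define
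$$L_\ell=0,\qquad L_t=2z\tau^2L_{t-1}+\tau\ \ (t>\ell),\qquad R=2z\tau L_\tau,\qquad\varepsilon=\frac{\zeta}{14\tau^2R}.$$
Since $\varepsilon$ does not depend on $k$, we can choose $k_0\ge z$ so that $\tau\lambda_\tau\le\varepsilon^2$ for all $k\ge k_0$ and each of the finitely many values of $\ell$. Let $\beta(j)=(1-\zeta/2)\lambda_t$, where $t\le\tau$ is the largest index with $L_tq\le j$.

Run Queue Search with these parameters. From now on, $W$, $Q$, $\beta^*$, $\delta_i$, $r_i$, $h_i$ and $\pi_{ic}$ refer to the configuration at which it stops. Call a voter *$t$-early* if she is in $Q$ at a position below $L_tq$.

*Bad complaints.* Consider a complaint $(\ell,T,S)$ against a set $W'\supseteq W$, with $s=|S|$ and $t=|T|$. Call it *bad* if $t\le\tau$ and $s(1+(1-\zeta)\lambda_t)>tq$. By (3), a bad complaint satisfies
$$s+\sum_{i\in S}\delta_i\le\sum_{c\in T}\sum_{i\in S}\pi_{ic}\le tq<s+(1-\zeta)\lambda_ts.$$
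Thus $t>\ell$ and $s\le\tau q$, and so $\lambda_ts\le\varepsilon^2q$. We draw four conclusions.

1. We have $s\ge(t-\varepsilon)q\ge q$.
2. At most $\varepsilon q$ members of $S$ lie outside $Q$, since each of them has bonus $\varepsilon$.
3. Every $c\in T$ has $\sum_{i\in S}\pi_{ic}\ge(1-\varepsilon)q$, since none of these $t$ sums exceeds $q$.
4. At least $\zeta s/2$ members of $S$ are $t$-early. Otherwise $\sum_{i\in S}\delta_i\ge(1-\zeta/2)^2\lambda_ts\ge(1-\zeta)\lambda_ts$.

*Repair.* Start with $W'=W$ and the scheme $x$. While there is a bad complaint against $W'$, choose one of smallest size $t$. Add to $W'$ a candidate $c\in T\setminus W'$ approved by the most $t$-early members of $S$, and extend $x$ by letting each $i\in S\cap N_c$ pay $r_i$ for it. Bad complaints can be found in polynomial time by enumerating the sets $T$ of size at most $\tau$. Complaints only disappear as $W'$ grows, so the chosen sizes are non-decreasing.

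Each member of $S$ approves a candidate in $T\setminus W'$. By conclusions 1 and 4, a step of size $t$ therefore brings at least $\frac{\zeta q}{2\tau}$ voters who are $t$-early to utility $\ell$. The sets of $t$-early voters grow with $t$ and have at most $L_tq$ members. Hence there are at most $2z\tau L_t$ steps of size at most $t$, and at most $R$ steps overall. By Lemma 4, each step raises the utility of fewer than $\ell q$ voters with $u_i(W)<\ell$.

At the end no bad complaint remains. Since $g(\ell,t)$ has denominator at most $z\ell\le m^2$, Lemma 1 gives the required bound for $t\le\tau$. Lemmas 1 and 4 give the bound for $t>\tau$, as well as Droop-EJR+ at level $\ell$.

*Accounting.* It remains to apply Lemma 5 to $(W',x)$. A voter pays during the repair only while her utility is below $\ell$, and each of her payments is $r_i\le h_i$. So for each voter with $u_i(W)<\ell$, the inequality
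$$P_i(x)+(\ell-u_i(W'))_+\,h_i\le1+2\varepsilon$$
from (T1) is preserved, and $M_i(x)\le h_i$. By conclusion 3 and Lemma 4, each added candidate has load between $(1-\varepsilon)q$ and $q$.

Define $t^*$ by $\beta^*=(1-\zeta/2)\lambda_{t^*}$, so that $|Q|\ge(L_{t^*}-\ell)q$. The search contributes at most $n\beta^*\le(1-\zeta/2)\frac{t^*-\ell}\ell q$ to the right-hand side of (4). Each repair step contributes at most $2\varepsilon\ell q+\varepsilon q\le3\tau\varepsilon q$. If $t^*=\ell$ and there is no repair step, (4) follows at once.

Otherwise, let $a=\max\{1,t^*-\ell\}$. We claim that at least $(a-2\varepsilon)q$ voters end the phase with utility $\ell-1$.

- Suppose that there is a last step and it has size $t\ge t^*$. Then $t-\ell\ge a$. By conclusions 1 and 2, its group has at least $(t-2\varepsilon)q$ members in $Q$. Fewer than $\ell q$ of them approve the added candidate, and the claim follows.
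- In the remaining case, $t^*>\ell$ and all steps have size at most $t^*-1$. The number of voters in $Q$ whose utility does not change is then at least $(L_{t^*}-\ell-2z\tau^2L_{t^*-1})q=(\tau-\ell)q\ge aq$.

Consequently, the left-hand side of (4) is at least
$$\Bigl(\frac1\ell-2\varepsilon\Bigr)(a-2\varepsilon)q\ \ge\ \Bigl(\frac a\ell-4\tau\varepsilon\Bigr)q\ \ge\ \Bigl(1-\frac\zeta2\Bigr)\frac a\ell\,q+3\tau\varepsilon Rq,$$
where the last step uses $7\tau R\varepsilon=\frac\zeta{2\tau}\le\frac{\zeta a}{2\ell}$. This proves (4), so $(W',x)$ is $(\ell-1)$-ready and can be passed to the next phase. ∎

## 5 Conclusions and Future Work

The Droop quota is optimal for FJR only when $t=\ell$. For all larger $t$ a smaller quota can be guaranteed in polynomial time, and for a fixed multiple $t$ of $\ell$ the denominator $k+t/\ell$ is asymptotically optimal.

Two questions remain. When $t$ grows with $k$, our bounds on $g(\ell,t)$ differ by a factor of up to six, and it would be good to close this gap. Also, Proposition 2 rules out combining our guarantees with Droop core+, but it leaves open whether they are compatible with the ordinary Droop core.

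## A Negative Results

The first result turns the party-list calculation from the introduction into an upper bound on $g$.

**Proposition 1.** *Let $t=a\ell\le k$ for a positive integer $a$, and suppose that $\ell$ divides $k+a$. There is an election with $k$ seats in which no committee provides $g$-FJR for any $g\ge1$ with $g(\ell,t)>t/\ell$.*

*Proof.* Take $n=(k+a)/\ell\ge a$ voters with pairwise disjoint ballots of size $\ell$, and no other candidates. Suppose that a committee provides $g$-FJR, and hence Droop-FJR. Since $(\ell-1)n=k+a-n<k+1$, every voter has utility at least $\ell-1$. The $a$ unelected candidates therefore belong to $a$ different voters. These voters and the union of their ballots form a complaint of level $\ell$ and size $t$, with $|S|=a=\frac{tn}{k+a}>\frac{tn}{k+g(\ell,t)}$. This is a contradiction. ∎

The second result concerns the condition
$$\sum_{i\in N_c}\frac1{u_i(W)+1}\le\frac n{k+1}\qquad\text{for all }c\notin W.\tag{5}$$
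This is the Droop version of bounded PAV improvement [10, 7], and it holds for every committee selected by PAV (see [12] for the rule and [5, Theorem 4.1] for the bound). It also holds for every Droop core+ committee. Indeed, if $c$ violates (5), then $z_c=1$ and $y_i=\frac1{u_i(W)+1}$ for $i\in N_c$, with all other entries zero, define a fractional blocking coalition in the sense of [5, Definition 3.1] whose weight exceeds $\frac n{k+1}$.

**Proposition 2.** *Let $3\le t\le k/8$ and $g(3,t)>1$. There is an election with $k$ seats in which no committee satisfies both (5) and $g$-FJR.*

*Proof.* Choose a rational $\rho$ with $\frac1{k+g(3,t)}<\rho<\frac1{k+1}$. Let $C$ be the disjoint union of a set $D$ of size $k$ and a set $T$ of size $t$. We describe the electorate by the ballot of a random voter. She approves a uniformly random pair from $D$. Independently, with probability $\rho t$, she also approves a uniformly random triple from $T$. All probabilities are rational, so a finite electorate realizes them.

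The committee $D$ fails $g$-FJR, because $\rho tn$ voters have utility $2$ for $D$ and utility $3$ for $T$. We show that every other committee $W$ fails (5).

Let $j=|W\cap T|\ge1$, and pick $c\in D\setminus W$. Then $|N_c|=2n/k$. For a random voter in $N_c$, her other candidate in $D$ is unelected with probability $\frac{j-1}{k-1}$. The number $Z$ of candidates she approves in $W\cap T$ is independent of this event, and
$$\mathbb E[Z]=3\rho j,\qquad\mathbb E[Z(Z-1)]=\frac{6\rho j(j-1)}{t-1}.$$
For $Z\in\{0,1,2,3\}$ we have $\frac2{2+Z}\ge1-\frac Z3+\frac{Z(Z-1)}{15}$ and $\frac2{1+Z}-\frac2{2+Z}\ge1-Z$. Therefore
$$\begin{aligned}
\frac kn\sum_{i\in N_c}\frac1{u_i(W)+1}
&=\mathbb E\Bigl[\frac2{2+Z}\Bigr]+\frac{j-1}{k-1}\,\mathbb E\Bigl[\frac2{1+Z}-\frac2{2+Z}\Bigr]\\
&\ge1-\rho j+\frac{j-1}{k-1}+\rho j(j-1)\Bigl(\frac2{5(t-1)}-\frac3{k-1}\Bigr).
\end{aligned}$$
The last bracket is non-negative because $k\ge8t$. As $\rho<\frac1{k+1}$, the whole expression exceeds $1-\frac j{k+1}+\frac{j-1}{k+1}=\frac k{k+1}$. Thus $c$ violates (5). ∎
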